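# Lexicographical Representation of Mixed-Integer Hulls

Claude

*Autonomous unpublished manuscript*

The mixed-integer hull of a polyhedron in $\mathbb R^n$ with real data need not be closed, or even evenly convex. Like any convex set, it is the solution set of a possibly infinite system of lexicographical inequalities with $n$ rows each. We prove that with $p\ge2$ integer variables, $2^{p-2}+1$ rows always suffice, whatever the number of continuous variables. For every $n\ge p+2^{p-2}$ we construct a polyhedron for which $2^{p-2}$ rows do not suffice. Both statements hold for weak and for strict inequalities. Further examples show that no bound in terms of $p$ holds for general closed convex sets, and that pure integer hulls of polyhedra may require $n-9$ rows.

*Keywords:* Lexicographical separation, mixed-integer hull, irrational polyhedron, evenly convex set

*2020 Mathematics Subject Classification:* 52A20, 52C07, 90C11

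## 1. Introduction

A convex set in $\mathbb R^n$ can be separated from any outside point by a matrix with $n$ rows, in the sense of the lexicographical order [8]. Martínez-Legaz and Vicente-Pérez [10] characterized the sets for which $m$ rows are enough, through a property $\mathcal O(m)$ for open separation and a property $\mathcal C(m)$ for closed separation. For $m=1$ these are the evenly convex and the closed convex sets, respectively. The least admissible $m$ thus measures how far a set is from having a description by ordinary linear inequalities.

Integer programming is a classical source of sets without such a description. The mixed-integer hull $P_I$ of a polyhedron $P\subset\mathbb R^n$ is the convex hull of the points of $P$ whose first $p$ coordinates are integers. By Meyer's theorem [11], it is a polyhedron if the data are rational. In contrast, the integer hull of the halfplane $\{(u,v):u\ge\sqrt2\,v\}$ is an open halfplane together with one boundary point, which is not evenly convex. Moussafir [12] and Dey and Morán [4] gave conditions for integer hulls to be closed or polyhedral without rationality assumptions. For an arbitrary polyhedron, we know of no earlier bound on the number of rows other than the bound $n$ of [8].

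We determine the best possible bound in terms of $p$. For $p\ge2$ it is exactly
$$2^{p-2}+1,$$
for open as well as for closed separation. The upper bound holds for every polyhedron (Theorem 3.10). It is attained whenever $n\ge p+2^{p-2}$, by a polyhedron with a single recession direction (Theorem 3.2). The neighbouring classes behave quite differently: two rows suffice for polyhedral cones, while a closed convex set may require $n-1$ rows already for $p=2$. For $n<p+2^{p-2}$ we do not determine the exact worst case. For open separation with $p=n$, we show that it lies between $n-9$ and $n$.

Several ingredients are known. The rows are chosen as in the facial reduction of Borwein and Wolkowicz [3]. Comparing integer points modulo $2$ is the argument associated with the theorem of Doignon, Bell and Scarf [5, 2, 14]. It also underlies the midpoint lemma of Lubin, Zadik and Vielma [7], whose examples use strips of irrational slope, as ours do. Diophantine approximation along recession directions is used in [1, 4]. The main new tool is Proposition 2.5, a parity count for families of affine manifolds that are closed under averaging. It leads to an average cost of at least four parity classes for each additional row.

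Section 2 fixes the notation and establishes the facts on integer points that we need. Section 3 gives the lower bounds, for open separation, and then the upper bound, for closed separation.

## 2. Preliminaries

We write $\mathbb N_k:=\{1,\dots,k\}$. The symbols co, cl, aff, ri and rec denote convex hull, closure, affine hull, relative interior and recession cone. Cones contain the origin. A polyhedron is an intersection of finitely many closed halfspaces, with arbitrary real coefficients. The linear part of an affine function $h$ is denoted by $\vec h$.

For vectors of the same size, $x<_Ly$ means that $y-x$ is nonzero and its first nonzero component is positive. The relation $\le_L$ also allows equality. Let $\mathbb M_{m,n}$ be the set of real $m\times n$ matrices and $\mathbb U_{m,n}$ the set of those of rank $m$. We use the properties $\mathcal O(m)$ and $\mathcal C(m)$ only through the following characterization, which may be taken as their definition.

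**Theorem 2.1 ([10, Theorems 3.4 and 3.9]).** *Let $C\subset\mathbb R^n$ be convex and $m\in\mathbb N_n$.*

*(i) $C$ satisfies $\mathcal O(m)$ if and only if each $x_0\notin C$ admits $A\in\mathbb U_{m,n}$ with $Ax<_LAx_0$ for all $x\in C$.*

*(ii) $C$ satisfies $\mathcal C(m)$ if and only if each $x_0\notin C$ admits $A\in\mathbb U_{m,n}$ and $z\in\mathbb R^m$ with $Ax\le_Lz<_LAx_0$ for all $x\in C$.*

Equivalently, $C$ is the solution set of a system of strict, respectively weak, lexicographical inequalities with matrices in $\mathbb U_{m,n}$. Clearly $\mathcal C(m)$ implies $\mathcal O(m)$.

Throughout, $0\le p\le n$ and $\pi:\mathbb R^n\to\mathbb R^p$ is the projection onto the first $p$ coordinates. For $S\subset\mathbb R^n$ we put
$$S_{\mathbb Z}:=\{x\in S:\pi x\in\mathbb Z^p\},\qquad S_I:=\operatorname{co}S_{\mathbb Z}.$$

### 2.1. Lattice Flats

A subspace of $\mathbb R^p$ is *rational* if it is spanned by integer vectors. The smallest rational subspace containing a set $K$ is denoted by $\operatorname{rat}K$. A *lattice flat* is a set $M=y+V$ with $y\in\mathbb Z^p$ and $V$ rational. Its *direction* is $\operatorname{dir}M:=V$. The image of $\mathbb Z^p$ in $\mathbb R^p/V$ is a lattice, so a bounded set meets only finitely many lattice flats of direction $V$.

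**Lemma 2.2.** *If $G\subset\mathbb R^n$ is a nonempty polyhedron, then $\pi(G_{\mathbb Z})$ is covered by finitely many lattice flats of direction $\operatorname{rat}\pi(\operatorname{rec}G)$.*

**Proof.** Write $G=B+\operatorname{rec}G$ with $B$ a polytope. A flat of the stated direction that meets $\pi G$ also meets the bounded set $\pi B$. □

**Definition 2.3.** Let $M$ be a lattice flat. A convex set $Q\subset\mathbb R^p$ is *thick on* $M$ if $\operatorname{aff}(Q\cap M)=M$. Given a convex cone $K\subset\mathbb R^p$, the flat $M$ is *$K$-recurrent* if $\operatorname{dir}M=\operatorname{rat}(K\cap\operatorname{dir}M)$.

**Lemma 2.4.** *Let $Q\subset\mathbb R^p$ be convex, $K$ a convex cone with $Q+K\subset Q$, and $M$ a $K$-recurrent lattice flat.*

*(i) If $Q$ is thick on $M$, then $\operatorname{ri}(Q\cap M)$ contains an integer point.*

*(ii) If $\operatorname{aff}(Q\cap M)$ contains a translate of a rational subspace $V'$ with $\dim V'\ge\dim M-1$, then $Q$ is thick on $M$.*

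**Proof.** Let $V:=\operatorname{dir}M$. We may assume $V\ne\{0\}$.

(i) The convex set $K\cap V$ lies in none of the countably many proper rational subspaces of $V$. Hence it has an element $r$ outside all of them. The coordinates of $r$ in a basis of the lattice $V\cap\mathbb Z^p$ are then linearly independent over $\mathbb Q$. For such a vector, Kronecker's theorem [6, Theorem 444] states that $(V\cap\mathbb Z^p)-\mathbb R_+r$ is dense in $V$. The set $U:=\operatorname{ri}(Q\cap M)$ is nonempty and open in $M$, so $U+\mathbb R_+r$ contains an integer point. Finally, $U+\mathbb R_+r\subset U$.

(ii) If $V'\ne V$, there is $r\in(K\cap V)\setminus V'$. The direction of $\operatorname{aff}(Q\cap M)$ contains both $V'$ and $r$, so it equals $V$. □

### 2.2. Parity Classes

For a lattice flat $M$, let $[M]$ be the image of $M\cap\mathbb Z^p$ in $\mathbb Z^p/2\mathbb Z^p$. It is a coset of $[\operatorname{dir}M]$ and has $2^{\dim M}$ elements. If $[M]\cap[N]\neq\emptyset$, then
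$$M*N:=\tfrac12(M+N)$$
is a lattice flat of direction $\operatorname{dir}M+\operatorname{dir}N$. A convex set that is thick on $M$ and on $N$ is thick on $M*N$. If $M$ and $N$ are $K$-recurrent, so is $M*N$.

Given families $\mathcal M$ and $\mathcal N$ of lattice flats, we call $\mathcal M$ *$\mathcal N$-stable* if $M*N\in\mathcal M$ whenever $M\in\mathcal M$, $N\in\mathcal N$ and $[M]\cap[N]\ne\emptyset$.

**Proposition 2.5.** *Let $Q\subset\mathbb R^p$ be convex and $K$ a convex cone with $Q+K\subset Q$. Let $\mathcal N$ be a family of lattice flats of dimension at least $2$, on each of which $Q$ is thick, and put $T:=\bigcup_{N\in\mathcal N}[N]$. Let $\mathcal M$ be a nonempty $\mathcal N$-stable family of $K$-recurrent lattice flats, on none of which $Q$ is thick. If $d$ is the largest dimension of a member of $\mathcal M$, then some $M\in\mathcal M$ satisfies*
$$|[M]\setminus T|\ge\min\{2^d,12\}.$$

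**Proof.** Passing to a subfamily with the same $T$, we may assume that $\mathcal N$ is finite. Let $V$ be the direction of a $d$-dimensional member of $\mathcal M$, and let $\rho:\mathbb R^p\to\mathbb R^p/V$ be the quotient map.

Form a directed multigraph on the members of $\mathcal M$ of direction $V$. It has an arc from $M$ to $M*N$, labelled $N$, for each $N\in\mathcal N$ with $[M]\cap[N]\ne\emptyset$. For such $N$, the maximality of $d$ gives $\operatorname{dir}N\subset V$. Thus $M*N$ is again a vertex, $\rho M$ and $\rho N$ are points, and $\rho(M*N)$ is their midpoint.

The vertices reachable from a given one have their images in a bounded part of the lattice $\rho(\mathbb Z^p)$, so they are finite in number. We can therefore choose a nonempty finite strongly connected set $\mathcal K$ of vertices that no arc leaves.

If some $M\in\mathcal K$ has no outgoing arc, then $[M]\cap T=\emptyset$ and we are done. Otherwise there is a closed walk, of some length $\ell\ge1$, that uses every arc of $\mathcal K$. Start it at any $M\in\mathcal K$, and let $N_1,\dots,N_\ell$ be its successive labels. Then
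$$(2^\ell-1)\,\rho M=\sum_{i=1}^{\ell}2^{i-1}\rho N_i.\tag{1}$$
Let $\mathcal N'$ be the set of these labels, which does not depend on $M$. Let $D$ be the affine hull of their union, and put $V':=V\cap\operatorname{dir}D$. Then $D$ is a lattice flat, $V'$ is rational, and $\dim V'\ge2$.

By (1), $\rho M$ is a convex combination of all the $\rho N$, $N\in\mathcal N'$, with positive coefficients. Apply the same coefficients to points chosen in the sets $\operatorname{ri}(Q\cap N)$. The resulting point $y$ belongs to $M$. By [13, Theorem 6.9], it also belongs to the relative interior of $\operatorname{co}\bigcup_{N\in\mathcal N'}(Q\cap N)$, a subset of $Q$ with affine hull $D$. Hence $\operatorname{aff}(Q\cap M)\supset y+V'$. Since $Q$ is not thick on $M$, Lemma 2.4(ii) gives
$$2\le\dim V'\le d-2.\tag{2}$$

Now consider the group $\Gamma:=\rho(\mathbb Z^p\cap\operatorname{dir}D)$. The points $\rho N$, $N\in\mathcal N'$, are congruent modulo $\Gamma$. By (1), so are the points $(2^\ell-1)\rho M$, $M\in\mathcal K$. Fix $M\in\mathcal K$, let $N$ and $N'$ be labels of arcs starting at $M$, and put
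$$e:=\rho(M*N)-\rho(M*N').$$
Then $(2^\ell-1)e\in\Gamma$ and $2e=\rho N-\rho N'\in\Gamma$. Hence $e\in\Gamma$, and so $\rho N-\rho N'\in2\Gamma$.

It follows that any integer point of $N$ differs from any integer point of $N'$ by an element of
$$2(\mathbb Z^p\cap\operatorname{dir}D)+(\mathbb Z^p\cap V').$$
Thus $[M]\cap T$ lies in a single coset of $[V']$. By (2), $|[M]\setminus T|\ge2^d-2^{d-2}\ge12$. □

## 3. Lexicographical Separation of Mixed-Integer Hulls

Closed separation implies open separation. We therefore prove the lower bounds for the open type and the upper bound for the closed type.

### 3.1. Open Lexicographical Separation

All our examples rest on the following criterion.

**Lemma 3.1.** *Let $C\subset\mathbb R^n$ be convex, $x_0\notin C$, and $C\supset Y_0\supset\dots\supset Y_k\neq\emptyset$. Suppose that for each $i\in\mathbb N_k$, every affine function $h$ with*
$$h(x_0)=0\quad\text{and}\quad h\le0\text{ on }Y_{i-1}\tag{3}$$
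*vanishes on $Y_i$. Then no matrix $A$ with at most $k$ rows satisfies $Ax<_LAx_0$ for all $x\in C$.*

**Proof.** Suppose that $A$ does, and let $h_1,h_2,\dots$ be the components of $A(x-x_0)$. If $h_1,\dots,h_{i-1}$ vanish on $Y_{i-1}$, then $h_i$ satisfies (3), so it vanishes on $Y_i$. By induction, $Ax=Ax_0$ on $Y_k$, a contradiction. □

**Theorem 3.2.** *Let $p\ge2$, $1\le k\le2^{p-2}$ and $n\ge p+k$. There is a polyhedron $P\subset\mathbb R^n$, whose recession cone is a halfline, such that some point outside $P_I$ cannot be openly lexicographically separated from $P_I$ by any matrix with at most $k$ rows. In particular, $P_I$ does not satisfy $\mathcal O(k)$.*

**Proof.** Additional coordinates can be set to zero, so let $n=p+k$. Write points as $(\delta,u,v,y)\in\mathbb R^{p-2}\times\mathbb R\times\mathbb R\times\mathbb R^k$. Choose distinct $\delta_1,\dots,\delta_k\in\{0,1\}^{p-2}$, and let $\bar\delta$ be their average. For $i\in\mathbb N_k$, define the polyhedron $B_i$ by
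$$\delta=\delta_i,\qquad v\ge0,\qquad |u-\sqrt2\,v|\le y_i\le1,$$
$$y_j=0\ \ (j<i),\qquad |y_j|\le\min\{1,v\}\ \ (j>i).$$
Every $B_i$ has recession cone $\mathbb R_+(0,\sqrt2,1,0)$. Hence $P:=\operatorname{co}\bigcup_iB_i$ is a polyhedron with the same recession cone. The only integer points of the unit cube are its vertices, so $P_{\mathbb Z}=\bigcup_i(B_i)_{\mathbb Z}$.

On $(B_i)_{\mathbb Z}$, the equality $y_i=0$ forces $u=v=0$, and then $y=0$. Therefore $(y,-v)\ge_L0$ on $P_{\mathbb Z}$, and by convexity on $P_I$. It follows that
$$x_0:=(\bar\delta,\sqrt2,1,0)\notin P_I.$$
For $0\le i\le k$, put
$$Y_i:=\{(\delta_l,0,0,0):l\in\mathbb N_k\}\cup\bigcup_{l>i}(B_l)_{\mathbb Z}.$$
Let $h$ satisfy (3), and write
$$h=\alpha(\delta)+\beta v+\gamma(u-\sqrt2\,v)+\sum_jc_jy_j$$
with $\alpha$ affine. We have $\alpha(\delta_l)\le0$ for all $l$. Also $\beta\le0$, because $v$ is unbounded above on $(B_i)_{\mathbb Z}$ while the other terms are bounded there. Since $0=h(x_0)=\alpha(\bar\delta)+\beta$, we obtain $\beta=0$ and $\alpha(\delta_l)=0$ for all $l$. This settles the case $i=k$.

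Let $i<k$. The numbers $u-\sqrt2\,v$, with $u,v$ integers and $v\ge1$, are dense in $\mathbb R$. In $(B_i)_{\mathbb Z}$ we can thus let $y_i=|u-\sqrt2\,v|$ tend to zero while prescribing arbitrary values in $[-1,1]$ for the $y_j$ with $j>i$. Hence $c_j=0$ for $j>i$. On $(B_{i+1})_{\mathbb Z}$ we now have $h=\gamma(u-\sqrt2\,v)$, and the last factor takes both signs. So $\gamma=0$, and $h$ vanishes on $Y_i$. Lemma 3.1 completes the proof. □

Without continuous variables, the general bound $n$ can be improved by at most a constant.

**Proposition 3.3.** *Let $p=n\ge11$. There is a polyhedron $P\subset\mathbb R^n$ such that $P_I$ does not satisfy $\mathcal O(n-10)$.*

**Proof.** Put $k:=n-10$, and write points as $(\delta,u,v,y)\in\mathbb R^2\times\mathbb R^3\times\mathbb R^3\times\mathbb R^{k+2}$. Let $e_c$ and $f_j$ be the unit vectors of $\mathbb R^3$ and $\mathbb R^{k+2}$, and let $\delta_0,\dots,\delta_3$ be the vertices of the unit square. For $i\in\mathbb N_{k+3}$, the *class* of $i$ is the number $c\in\mathbb N_3$ congruent to $i$ modulo $3$. For $i\le k$ of class $c$, define
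$$a_i:=(\delta_c,0,0,f_i),\qquad b_i:=(0,e_c,0,f_{i+2}),\qquad w_i:=(0,0,e_c,-f_{i+1}).$$
For $i>k$, use the same formulas with last block zero. Let $r_i:=w_i+\sqrt2\,b_i$ and $a_0:=(\delta_0,0,0,f_{k+2})$. Let $P$ be the polyhedron of all points
$$\lambda_0a_0+\sum_{i=1}^{k+3}(\lambda_ia_i+\varepsilon_ib_i+t_ir_i),$$
where $\lambda_0,\dots,\lambda_{k+3}\ge0$ have sum one, $|\varepsilon_i|\le\lambda_i$, and $t_i\ge0$.

At an integer point of $P$ we have $\delta=\delta_c$ for some $c\in\{0,\dots,3\}$. In every class $c'\ne c$, all $\lambda_i$ and $\varepsilon_i$ vanish. Then $u_{c'}=\sqrt2\,v_{c'}$, so all $t_i$ of that class vanish too. If $c=0$, the point is $a_0$. Otherwise $\lambda_0=0$, and for $i\le k$ of class $c$,
$$(y_i,y_{i+1},y_{i+2})=(\lambda_i,-t_i,\sqrt2\,t_i+\varepsilon_i).$$
This integer triple is zero unless $\lambda_i=1$, and the coordinates of $y$ outside these triples are zero. Hence $y\ge_L0$ on $P_I$. In particular,
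$$x_0:=\tfrac14(a_0+a_{k+1}+a_{k+2}+a_{k+3})+r_k+r_{k+1}+r_{k+2}+r_{k+3}\notin P_I.$$

Let $Y_i$ consist of $a_0$ and the integer points of the half-strips $a_l+[-1,1]b_l+\mathbb R_+r_l$ with $l>i$. Each half-strip contains the integer points $a_l\pm b_l$, and its set of integer points is unbounded. So if $h$ satisfies (3), then $h(a_0)\le0$ and
$$h(a_l)+|\vec h(b_l)|\le0,\qquad \vec h(r_l)\le0\qquad(l\ge i).$$
From $h(x_0)=0$ we get $h(a_l)=\vec h(b_l)=\vec h(r_l)=0$ for $l>k$, so $h=\sum_jc_jy_j$. We also get $h(a_0)=\vec h(r_k)=0$, so $c_{k+2}=c_{k+1}=0$.

For $i<l\le k$, the inequalities $\vec h(r_{l-1})\le0$ and $h(a_l)\le0$ read $\sqrt2\,c_{l+1}\le c_l\le0$. By downward induction, $c_l=0$ for all $l>i$. Thus $h$ vanishes on $Y_i$, and Lemma 3.1 applies. □

The next example shows that polyhedrality is needed for any bound in terms of $p$ alone.

**Proposition 3.4.** *Let $p=2$ and $n\ge3$. There is a closed convex set $S\subset\mathbb R^n$ such that $S_I$ does not satisfy $\mathcal O(n-2)$.*

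**Proof.** Put $k:=n-2$. For $y\in\mathbb R^k$, let $\varphi_1:=y_1$, and let $\varphi_{j+1}:=y_{j+1}+\sqrt{\varphi_j}$ wherever $\varphi_j$ is defined and nonnegative. By induction, each $\varphi_j$ is continuous and concave on a closed convex domain. Hence
$$S:=\{(u,v,y):\varphi_k(y)\text{ is defined and }|u-\sqrt2\,v|\le\varphi_k(y)\}$$
is closed and convex. Again $(y,-v)\ge_L0$ on $S_{\mathbb Z}$, so $x_0:=(\sqrt2,1,0)\notin S_I$.

Let $Y_i$ be the set of points of $S_{\mathbb Z}$ with $y_1=\dots=y_i=0$. Suppose that $h=\alpha+\beta v+\gamma(u-\sqrt2\,v)+\sum_jc_jy_j$ satisfies (3). The origin gives $\alpha\le0$, and the points with $y=(0,\dots,0,1)$ give $\beta\le0$. Since $\alpha+\beta=0$, both vanish. As $Y_k=\{0\}$, this settles the case $i=k$.

For $i<j\le k$ and $0<\tau\le1$, the set $Y_{i-1}$ contains the points whose only nonzero coordinates are $y_i=\tau^2$ and $y_j=\pm\tau/2$. Dividing by $\tau$ and letting $\tau\to0$ gives $c_j=0$. The points with $y=(0,\dots,0,1)$ then give $\gamma=0$. Thus $h$ vanishes on $Y_i$, and Lemma 3.1 applies. □

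### 3.2. Closed Lexicographical Separation

Given a polyhedron $P\subset\mathbb R^n$ and affine functions $h_1,\dots,h_{s+1}$, we put, for $0\le j\le s+1$,
$$P_j:=\{x\in P:h_1(x)=\dots=h_j(x)=0\},\qquad X_j:=(P_j)_{\mathbb Z},$$
$$R_j:=\{r\in\operatorname{rec}P:\vec h_1(r)=\dots=\vec h_j(r)=0\}.$$
Thus $P_j+R_j\subset P_j$, and $R_j=\operatorname{rec}P_j$ whenever $P_j\ne\emptyset$.

**Definition 3.5.** The sequence $h_1,\dots,h_{s+1}$ is *irreducible* for $P$ if:

(a) $h_j\le0$ on $X_{j-1}$ for every $j\in\mathbb N_{s+1}$;

(b) for every $j\in\mathbb N_s$ and $\lambda\ge0$, the function $h_{j+1}+\lambda h_j$ is positive somewhere on $X_{j-1}$;

(c) $X_s\ne\emptyset$, or $h_{s+1}$ is constant.

Condition (b) says that two consecutive rows cannot be merged into one. Fix an irreducible sequence. We call a lattice flat *$j$-thick* if $\pi P_j$ is thick on it, and *$j$-recurrent* if it is $\pi R_j$-recurrent. Both properties persist when $j$ decreases, and both are preserved by the operation $*$.

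**Definition 3.6.** Let $j\in\mathbb N_s$, and let $M$ be a $(j-1)$-thick lattice flat.

- $M$ is a *point witness* for $j$ if it is $(j+1)$-recurrent and there is $g\in P_j$ with $\pi g\in M$ and $h_{j+1}(g)>0$.
- $M$ is a *ray witness* for $j$ if it is $j$-recurrent and there is $r\in R_j$ with $\pi r\in\operatorname{dir}M$ and $\vec h_{j+1}(r)>0$.

**Lemma 3.7.** *Every $j\in\mathbb N_s$ has a point witness or a ray witness.*

**Proof.** Call $S\subset\mathbb R^p$ *obstructed* if, for every $\lambda\ge0$, the function $h_{j+1}+\lambda h_j$ is positive somewhere on $X_{j-1}\cap\pi^{-1}(S)$. On $X_{j-1}$ this function is nonincreasing in $\lambda$. Hence, if finitely many sets cover an obstructed set, one of them is obstructed.

By (b), $\mathbb R^p$ is obstructed. Let $M$ be an obstructed lattice flat of least dimension. For $\lambda\ge0$, consider the polyhedron
$$G_\lambda:=\{x\in P_{j-1}:\pi x\in M,\ h_j(x)\le0,\ h_{j+1}(x)+\lambda h_j(x)\ge0\}.$$
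The set $\pi((G_\lambda)_{\mathbb Z})$ is obstructed. By minimality, its affine hull is $M$, so $M$ is $(j-1)$-thick. Minimality and Lemma 2.2 also give
$$\operatorname{dir}M=\operatorname{rat}\pi(\operatorname{rec}G_\lambda)\qquad\text{for every }\lambda\ge0.\tag{4}$$

Suppose first that some $r\in\operatorname{rec}G_0$ has $\vec h_j(r)=0<\vec h_{j+1}(r)$. Then $r\in R_j$. By (4) and Lemma 2.4(i), $\operatorname{ri}\pi G_0$ contains an integer point $y$. The flat $y+\operatorname{rat}\{\pi r\}$ lies in $M$, so it is $(j-1)$-thick. It is therefore a ray witness for $j$.

Suppose now that there is no such $r$. Write $G_0$ as the convex hull of finitely many points plus the cone generated by finitely many vectors. Choose $\lambda\ge0$ so large that $f:=h_{j+1}+\lambda h_j$ is negative at each of these points where $h_j<0$, and $\vec f$ is negative at each of these vectors where $\vec h_j<0$. At the remaining vectors, $\vec h_j=\vec h_{j+1}=0$. Hence
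$$\operatorname{rec}G_\lambda=\{r\in\operatorname{rec}G_0:\vec f(r)\ge0\}\subset R_{j+1},$$
and $M$ is $(j+1)$-recurrent by (4). Moreover, $f$ is positive somewhere on $G_0$, so it is positive at one of the generating points $g$. By the choice of $\lambda$, we have $h_j(g)=0<h_{j+1}(g)$. Thus $M$ is a point witness for $j$. □

**Lemma 3.8.** *A witness $M$ for $j$, of either kind, is not $j$-thick and has dimension at least $2$.*

**Proof.** Put
$$Q:=\pi\{x\in P_j:h_{j+1}(x)>0\},\qquad K:=\pi\{r\in R_j:\vec h_{j+1}(r)\ge0\}.$$
Then $Q+K\subset Q$, and by (a) the set $Q$ contains no integer point.

Suppose that $M$ is $j$-thick. For a point witness, put $M':=M$. For a ray witness with vector $r$, Lemma 2.4(i) provides an integer point $y\in\operatorname{ri}(\pi P_j\cap M)$, and we put $M':=y+\operatorname{rat}\{\pi r\}$. In both cases $M'$ is $j$-thick and $K$-recurrent.

The function $h_{j+1}$ is positive somewhere on the convex set $G:=P_j\cap\pi^{-1}(M')$: at $g$ in the first case, and far along $r$ in the second. The part of $G$ where it is positive therefore has the same affine hull as $G$. So $Q$ is thick on $M'$, and Lemma 2.4(i) gives an integer point in $Q$, a contradiction.

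Next suppose that $\dim M\le1$. A point witness meets $\pi P_j$, so it would be $j$-thick by Lemma 2.4(ii), applied with $V'=\{0\}$. If $M$ is a ray witness, then $h_{j+1}$ is not constant, and (b) or (c) provides $x\in X_j$. The lattice flat $\pi x+\operatorname{dir}M$ is $j$-thick, again by Lemma 2.4(ii), and is then itself a ray witness for $j$. Both cases contradict the first assertion. □

**Proposition 3.9.** *If $h_1,\dots,h_{s+1}$ is irreducible for a polyhedron, then $4s\le2^p$.*

**Proof.** Call $j\in\mathbb N_s$ a *ray index* if it has a ray witness, and a *point index* otherwise. We define families $\mathcal F_j$ as follows.

- For a ray index, let $d_j$ be the largest dimension of a ray witness for $j$, and let $\mathcal F_j$ consist of the ray witnesses of that dimension.
- For a point index, let $\mathcal F_j$ consist of all $(j-1)$-thick, $j$-recurrent lattice flats of dimension at least $2$ that meet $\pi P_j$.

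Put
$$\mathcal N_j:=\bigcup_{i>j}\mathcal F_i,\qquad T_j:=\bigcup_{N\in\mathcal N_j}[N],\qquad t_j:=\Big|\Big(\bigcup_{M\in\mathcal F_j}[M]\Big)\setminus T_j\Big|.$$
The sets counted by the $t_j$ are pairwise disjoint, so $\sum_jt_j\le2^p$. Every member of $\mathcal N_j$ is $j$-thick, is $(j+1)$-recurrent, and has dimension at least $2$. We shall apply Proposition 2.5 with $Q=\pi P_j$, $K=\pi R_j$ and $\mathcal N=\mathcal N_j$.

*Ray indices.* Let $j$ be a ray index. If $M\in\mathcal F_j$, $N\in\mathcal N_j$ and $[M]\cap[N]\ne\emptyset$, then $M*N$ is a ray witness for $j$. By maximality, $\operatorname{dir}N\subset\operatorname{dir}M$ and $M*N\in\mathcal F_j$. Thus $\mathcal F_j$ is $\mathcal N_j$-stable. Lemma 3.8 and Proposition 2.5 yield
$$t_j\ge4,\qquad\text{and}\qquad t_j\ge8\ \text{ if }d_j\ge3.\tag{5}$$
If $d_j=2$, such an $N$ would have the same direction as $M$. It would then be a $j$-thick ray witness for $j$, contrary to Lemma 3.8. Therefore
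$$[M]\cap T_j=\emptyset\quad\text{for all }M\in\mathcal F_j,\ \text{ if }d_j=2.\tag{6}$$

*Point indices.* Let $j$ be a point index. We claim that
$$t_j\ge4,\qquad\text{or else}\qquad j<s\ \text{ and }\ t_{j+1}\ge8.\tag{7}$$
Let $\mathcal M$ be the smallest $\mathcal N_j$-stable family containing all point witnesses for $j$. It is nonempty by Lemma 3.7. Its members are $(j-1)$-thick, are $(j+1)$-recurrent, have dimension at least $2$, and meet $\pi P_j$. In particular, $\mathcal M\subset\mathcal F_j$. If no member is $j$-thick, Proposition 2.5 gives $t_j\ge4$.

Assume then that some $M^+\in\mathcal M$ is $j$-thick. It is obtained from a point witness by finitely many operations $*$ with members of $\mathcal N_j$, and by Lemma 3.8 it is not a point witness for $j$. So one of these operations turns a point witness $M$ into a flat $M*N$ that is not one, where $N\in\mathcal N_j$. We have
$$[M]\cap[N]\ne\emptyset,\qquad\operatorname{dir}M+\operatorname{dir}N\subset\operatorname{dir}M^+.$$
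Let $g$ be a point associated with $M$ in Definition 3.6. If some $g'\in P_{j+1}$ had $\pi g'\in N$, the point $(g+g')/2$ would make $M*N$ a point witness for $j$. Hence $N$ misses $\pi P_{j+1}$.

The members of $\mathcal F_i$ meet $\pi P_{j+1}$ when $i\ge j+2$, and also when $i=j+1$ is a point index. Consequently $j<s$, the index $j+1$ is a ray index, and $N\in\mathcal F_{j+1}$. If $d_{j+1}\ge3$, then (7) follows from (5).

It remains to treat $d_{j+1}=2$. The flat $M^+$ is $j$-thick and $(j+1)$-recurrent, and its direction contains that of $N$. So it is a ray witness for $j+1$, and $\dim M^+=2$. Therefore $\operatorname{dir}M=\operatorname{dir}N$ and $[M]=[N]$. However, $M\ne N$, because $N$ is $j$-thick and $M$ is not.

The parallel flats
$$N_k:=(1-2^{-k})M+2^{-k}N,\qquad k=0,1,2,\dots,$$
are distinct and all meet one bounded set. Hence only finitely many of them are lattice flats. Let $N_k$ be the last one that is. Then $[N_k]\cap[M]=\emptyset$, since otherwise $N_{k+1}=M*N_k$ would be a lattice flat. Furthermore,
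$$\pi P_j\cap N_k\supset(1-2^{-k})\pi g+2^{-k}(\pi P_j\cap N),$$
so $N_k$ is $j$-thick. As it has the same direction as $N$, it belongs to $\mathcal F_{j+1}$. By (6), the disjoint four-element sets $[N]$ and $[N_k]$ both avoid $T_{j+1}$. Thus $t_{j+1}\ge8$, which proves (7).

By (5) and (7), every index with $t_j<4$ is followed by one with $t_{j+1}\ge8$. These pairs of indices are disjoint, so $4s\le\sum_jt_j\le2^p$. □

We can now prove the upper bound.

**Theorem 3.10.** *Let $P\subset\mathbb R^n$ be a polyhedron and $m:=\lfloor2^{p-2}\rfloor+1$. For every $x_0\notin P_I$ there exist $A\in\mathbb M_{m,n}$ and $z\in\mathbb R^m$ such that*
$$Ax\le_Lz<_LAx_0\qquad\text{for all }x\in P_I.$$
*If $m\le n$, then $A$ can be chosen of rank $m$, so that $P_I$ satisfies $\mathcal C(m)$.*

**Proof.** We choose $h_1,h_2,\dots$ successively, starting from $X_0=P_{\mathbb Z}$. Suppose that $x_0\in\operatorname{cl}\operatorname{co}X_{j-1}$. Let $\Sigma_j$ be the convex cone of affine functions that vanish at $x_0$ and are nonpositive on $X_{j-1}$, and choose $h_j\in\operatorname{ri}\Sigma_j$. For $h\in\Sigma_j$ and small $\varepsilon>0$ we have $h_j-\varepsilon h\in\Sigma_j$. Hence
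$$\text{every }h\in\Sigma_j\text{ vanishes on }\{x\in\operatorname{cl}\operatorname{co}X_{j-1}:h_j(x)=0\}.\tag{8}$$
Since $x_0\notin\operatorname{ri}\operatorname{co}X_{j-1}$, some member of $\Sigma_j$ is not identically zero on $X_{j-1}$. By (8), neither is $h_j$.

The dimension of $\operatorname{aff}X_j$ therefore drops at every step, and we reach a first $s\ge0$ with $x_0\notin\operatorname{cl}\operatorname{co}X_s$. Choose $h_{s+1}$ nonpositive on $X_s$ and positive at $x_0$, taking $h_{s+1}\equiv1$ if $X_s=\emptyset$.

This sequence satisfies (a) and (c) of Definition 3.5. To check (b), suppose that $h:=h_{j+1}+\lambda h_j$ is nonpositive on $X_{j-1}$. If $j<s$, then $h\in\Sigma_j$, and (8) shows that $h_{j+1}$ vanishes on $X_j$, which is false. If $j=s$, then $h(x_0)>0$, contradicting $x_0\in\operatorname{cl}\operatorname{co}X_{s-1}$. The sequence is thus irreducible, and Proposition 3.9 gives $s+1\le m$.

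Put $f:=h_{s+1}-\frac12h_{s+1}(x_0)$. The vector $(h_1,\dots,h_s,f)$ is lexicographically negative on $X_0$, hence on $P_I$, and it is lexicographically positive at $x_0$. These relations persist when arbitrary affine components are appended. Extending the vector to $m$ components and writing it as $Ax-z$ proves the first assertion.

For the second, let $H_j:=\{x\in\mathbb R^n:h_1(x)=\dots=h_j(x)=0\}$. For $j\le s$, the function $h_j$ is nonconstant on $H_{j-1}$. So $\vec h_1,\dots,\vec h_s$ are linearly independent. If $X_s\neq\emptyset$, then $f$ is nonconstant on $H_s$, and $\vec f$ is independent of them. If $X_s=\emptyset$, we may replace $f$ by any affine function that is positive at $x_0$. In either case, when $m\le n$, the remaining choices can be made so that $A$ has rank $m$. □

Theorems 3.2 and 3.10 together give the exact value.

**Corollary 3.11.** *Let $p\ge2$, $n\ge p+2^{p-2}$ and $m\in\mathbb N_n$. Then the following three conditions are equivalent:*

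*(i) $P_I$ satisfies $\mathcal C(m)$ for every polyhedron $P\subset\mathbb R^n$.*

*(ii) $P_I$ satisfies $\mathcal O(m)$ for every polyhedron $P\subset\mathbb R^n$.*

*(iii) $m\ge2^{p-2}+1$.*

**Proof.** Clearly (i) implies (ii). Theorem 3.2 with $k=2^{p-2}$ shows that (ii) implies (iii). The proof of Theorem 3.10 applies to every $m\ge2^{p-2}+1$, so (iii) implies (i). □

For a nonempty face $F$ of a convex set $C$, let $k$ be the least number of rows of a matrix whose set of lexicographical maximizers over $C$ is $F$. The *degree of non-exposedness* of $F$ is $d_C(F):=k-1$. In general it is at most $\dim C-\dim F-1$ [9, Proposition 4]. For mixed-integer hulls we obtain a bound that does not involve the dimension.

**Corollary 3.12.** *If $P$ is a polyhedron, every nonempty face $F$ of $P_I$ satisfies $d_{P_I}(F)\le2^{p-2}$.*

**Proof.** We may assume $F\ne P_I$. Take $x_0\in\operatorname{ri}F$ and choose $h_1,h_2,\dots$ as in the proof of Theorem 3.10, stopping at the first $k$ with $x_0\in\operatorname{ri}\operatorname{co}X_k$. The set $\operatorname{co}X_k$ consists of the lexicographical maximizers of $(h_1,\dots,h_k)$ over $P_I$. It is a face with $x_0$ in its relative interior, so it equals $F$. As before, (8) shows that $h_1,\dots,h_k$ is irreducible. Proposition 3.9 gives $k-1\le2^{p-2}$. □

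Finally, the exponential growth disappears for homogeneous systems.

**Proposition 3.13.** *If $n\ge2$ and $P\subset\mathbb R^n$ is a polyhedral cone, then $P_I$ satisfies $\mathcal C(2)$ for every $p$.*

**Proof.** Let $G$ be any polyhedral cone, and let $L$ be the linear span of $G_{\mathbb Z}$. The points of $L$ with rational image under $\pi$ are dense in $L$, and those that lie in $G$ belong to $G_I$. Since $G\cap L$ has nonempty interior in $L$, we get $\operatorname{cl}G_I=G\cap L$.

It suffices to show that $s\le1$ in the proof of Theorem 3.10. Suppose that $s\ge2$. The set $\operatorname{cl}P_I$ is a polyhedral cone, so all its faces are exposed. By (8), $h_1$ exposes the face $G$ with $x_0\in\operatorname{ri}G$. Hence $X_1=G_{\mathbb Z}$ and $x_0\in\operatorname{cl}G_I=G\cap L$. But then
$$x_0\in(\operatorname{ri}G)\cap L=\operatorname{ri}(G\cap L)=\operatorname{ri}G_I\subset P_I,$$
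a contradiction. □

## References

[1] A. Basu, M. Conforti, G. Cornuéjols, G. Zambelli: Maximal lattice-free convex sets in linear subspaces, Math. Oper. Res. 35 (2010) 704–720.

[2] D. E. Bell: A theorem concerning the integer lattice, Stud. Appl. Math. 56 (1977) 187–188.

[3] J. M. Borwein, H. Wolkowicz: Facial reduction for a cone-convex programming problem, J. Austral. Math. Soc., Ser. A 30 (1981) 369–380.

[4] S. S. Dey, D. A. Morán R.: Some properties of convex hulls of integer points contained in general convex sets, Math. Program. 141 (2013) 507–526.

[5] J.-P. Doignon: Convexity in cristallographical lattices, J. Geom. 3 (1973) 71–85.

[6] G. H. Hardy, E. M. Wright: An Introduction to the Theory of Numbers, 5th ed., Oxford University Press, Oxford (1979).

[7] M. Lubin, I. Zadik, J. P. Vielma: Regularity in mixed-integer convex representability, arXiv:1706.05135 (2017).

[8] J. E. Martínez-Legaz: Exact quasiconvex conjugation, Z. Oper. Res., Ser. A 27 (1983) 257–266.

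[9] J. E. Martínez-Legaz: Lexicographical characterization of the faces of convex sets, Acta Math. Vietnam. 22 (1997) 207–211.

[10] J. E. Martínez-Legaz, J. Vicente-Pérez: Lexicographical representation of convex sets, J. Convex Analysis 19 (2012) 485–496.

[11] R. R. Meyer: On the existence of optimal solutions to integer and mixed-integer programming problems, Math. Program. 7 (1974) 223–235.

[12] J.-O. Moussafir: Convex hulls of integral points, J. Math. Sci. 113 (2003) 647–665.

[13] R. T. Rockafellar: Convex Analysis, Princeton University Press, Princeton (1970).

[14] H. E. Scarf: An observation on the structure of production sets with indivisibilities, Proc. Natl. Acad. Sci. USA 74 (1977) 3637–3641.
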